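\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\CBT}{\mathit{CBT}}

\begin{document}

\title{Sharp Bounds on Number of Steals\\ from Random Victims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Bounds on Number of Steals from Random Victims}
\institute{}
\maketitle

\begin{abstract}
We analyze work stealing on $P$ processors when thieves choose their victims uniformly at random. Let $\kappa=2.678\ldots$ solve $\kappa=1+\ln(2\kappa)$. In the rooted-tree model, where steals are atomic and an adversary decides who steals next, we show that the largest expected number of steals per processor over binary trees of height $h$ is
\[
\Bigl(\kappa-\frac{\pi^2\kappa(\kappa-1)}{2\ln^2P}+O\Bigl(\frac{\ln\ln P}{\ln^3P}\Bigr)\Bigr)h+O(\ln P).
\]
The same formula, with $h=\lg W$, gives the expected number of steal attempts per processor when identical processors run a loop of $W\le 2^P$ unit tasks with no adversary, provided that attempts do not conflict and take a fixed time of at most $P$. This determines the expected running time of the loop. For every individual tree, we also give a recurrence that determines the worst-case expected number of steals in the rooted-tree model up to an absolute constant factor.
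\end{abstract}

\section{Introduction}

In a \textit{work-stealing} scheduler, a processor that runs out of work becomes a \textit{thief} and tries to take part of the work of a \textit{victim}. The overhead of the scheduler lies in these operations. Steal attempts account for the time that processors spend away from the computation, and successful steals account for its communication and its additional cache misses \cite{AcarBlBl02,GuNaSu22}.

The method goes back to Burton and Sleep \cite{BurtonSl81} and Halstead \cite{Halstead84}. Karp and Zhang \cite{KarpZh93} analyzed random victims for backtrack search. Blumofe and Leiserson \cite{BlumofeLe99} proved that with random victims, $P$ processors execute a fully strict computation of span $T_\infty$ with $O(PT_\infty)$ expected attempts, and Arora, Blumofe, and Plaxton \cite{AroraBlPl01} extended the bound using a potential function. To our knowledge, the asymptotic overhead has not been determined even for a loop of $W$ independent unit tasks. For that problem, in a model where simultaneous attempts on one victim conflict, Tchiboukdjian, Gast, and Trystram \cite{TchiboukdjianGaTr13} bounded the expected time by $W/P+3.24\lg W+O(1)$. Their simulations suggested a coefficient of about $2.37$.

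Exact answers are known when nothing is random. Leiserson, Schardl, and Suksompong \cite{LeisersonScSu16} let an adversary choose both the thief and the victim. They found a recurrence for the maximum number of steals on every rooted tree, which gives $\sum_{i=1}^{P-1}\binom hi$ for the complete binary tree of height $h$. They asked what happens when tasks take a fixed amount of time.

This paper takes up the same questions for random victims. Let $\kappa=2.678\ldots$ be the root greater than $1$ of $\kappa=1+\ln(2\kappa)$, and for $P\ge3$ put
\[
\kappa_P=\kappa-\frac{\pi^2\kappa(\kappa-1)}{2\ln^2P},
\qquad
\err=\frac{h\ln\ln P}{\ln^3P}+\ln P .
\]
We prove three results, all for atomic steals.
\begin{itemize}
\item If an adversary chooses the thieves, the largest expected number of steals over binary trees of height $h$ is $P(\kappa_Ph+O(\err))$ (Theorems \ref{thm:upper} and \ref{thm:cbt}).
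\item Suppose that identical processors run a loop of $W\le2^P$ unit tasks, and that attempts take $\sigma\le P$ time units and do not conflict. With $h=\lceil\lg W\rceil$, the expected running time is $W/P+\sigma(\kappa_Ph+O(\err))$, whether thieves take the top subtree or half of the tasks (Theorem \ref{thm:loop}).
\item On every tree, the worst-case expected number of steals in the game of \cite{LeisersonScSu16} with random victims is given, up to a constant factor, by a recurrence of Fisher--KPP type (Theorem \ref{thm:every}). It can be smaller by a factor of $\Omega(P)$ than both $Ph$ and the bound of \cite{LeisersonScSu16}.
\end{itemize}

As $P\to\infty$, the first two results identify the leading term when $h\gg\ln P$ and the second term when $h\gg\ln^3P$. Together they show that \textit{the plain loop is a worst case}: to this precision, an adversary that controls the tree and the timing cannot force more attempts than the loop makes unaided. Our lower bound for loops also holds with conflicts. The limiting coefficient in the model of \cite{TchiboukdjianGaTr13} is therefore at least $\kappa$, and not $2.37$. The slow convergence of $\kappa_P$ may explain the simulations, since $\kappa_{4096}\approx2.36$, although our error term says nothing at that size.

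The proofs draw on the theory of branching processes. The number $1/\kappa$ governs the saturation level of random binary search trees \cite{Devroye87}, and our first-order upper bound is the potential argument of \cite{AroraBlPl01,TchiboukdjianGaTr13} with the best exponent. Corrections of order $1/\ln^2P$ to the speed of a front were predicted by Brunet and Derrida \cite{BrunetDe97}, and B\'erard and Gou\'er\'e \cite{BerardGo10} proved them for branching random walks with selection. The worst adversary produces a variant of such a walk, and we borrow from that literature the use of an exponential times a sine as a test function \cite{BerestyckiBeSc13,BrunetDe97}. The main new step is the lower bound for the loop, in which nothing is selected and large pieces of work shrink even when nobody steals from them.

We proceed as follows. Section \ref{sec:setting} defines the models, and Section \ref{sec:notation} fixes notation. Section \ref{sec:upper} proves the upper bound. Section \ref{sec:loop} proves the matching lower bound for loops and then for complete binary trees. Section \ref{sec:every} treats individual trees, and Section \ref{sec:conclusion} lists questions that remain open.

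\section{Setting}
\label{sec:setting}

This section defines a game on trees, a timed model of loops, and an abstraction that covers both. There are $P\ge2$ processors, and $n=P-1$. In an \textit{attempt}, a thief picks one of the other $n$ processors uniformly, independently of the past, and tries to steal from it. The choice and the steal form one atomic operation.

\subsection*{Trees}

One processor starts with a rooted tree $T$ in which no node has exactly one child. Every such tree is equivalent, with respect to steals, to a binary tree \cite[Section 5]{LeisersonScSu16}, so we take $T$ to be binary. A tree is \textit{nontrivial} if it has more than one node. A move has two steps.
\begin{enumerate}
\item An adversary, who knows $T$ and the history, names a thief. The thief finishes its work, which means that it discards its tree.
\item The thief makes an attempt. If the victim's tree is nontrivial, a \textit{steal} occurs: the root disappears, the victim keeps the left subtree, and the thief takes the right one.
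\end{enumerate}
The game ends as soon as no nontrivial tree remains. This is the game of \cite{LeisersonScSu16} with the choice of victim left to chance. We write $\Phi^*(T,n)$ for the largest expected number of steals that an adversary can obtain.

\subsection*{Loops}

At time $0$, one processor holds $W$ tasks and the others hold none. The number of tasks that a processor holds is its \textit{load}. A processor with positive load executes one task per time unit. A processor with no load waits $\sigma$ time units, where $\sigma\ge1$ is an integer, and then makes an attempt. Simultaneous attempts are handled one after another.

If the victim has load $m\le1$, the attempt fails and the thief waits again. Otherwise the thief takes $a$ tasks, according to one of two rules:
\[
a=2^{\lceil\lg m\rceil-1}\quad\text{(the \textit{tree rule})},
\qquad
a=\lfloor m/2\rfloor\quad\text{(the \textit{halving rule})}.
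\]
The tree rule describes what happens when the tasks are the leaves of a complete binary tree, owners execute them from left to right, and thieves take the topmost right subtree. We denote by $M$ the time at which the last task finishes and by $N$ the number of attempts made before time $M$.

In the variant \textit{with conflicts}, an attempt also fails if its victim has already taken part in an attempt at the same instant. With the halving rule and $\sigma=1$, this is the model of unit tasks in \cite{TchiboukdjianGaTr13}.

\subsection*{Height Processes}

\begin{definition}
A sequence of attempts is a height process if the processors carry nonnegative integer heights with the following properties. A thief has height $0$. An attempt on a victim of height $j$ leaves both processors with height at most $\max\{j-1,0\}$. Heights do not otherwise increase. The process starts from $h$ if one processor initially has height at most $h$ and the others have height $0$. It ends when all heights are $0$.
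\end{definition}

The game is a height process, and it remains one if processors may execute parts of their own trees between attempts. A loop without conflicts is a height process in which a load $m\ge1$ has height $\lceil\lg m\rceil$.

\section{Notation}
\label{sec:notation}

This section fixes our conventions and records one calculation. We write $x^+=\max\{x,0\}$ and $\lg=\log_2$, and $\CBT(h)$ is the complete binary tree of height $h$. All implied constants are absolute.

\subsection*{Poisson Time}

We place the attempts at the points of an independent Poisson process of rate $n$, and we call its parameter \textit{Poisson time}. It is unrelated to the clock of the loop. The next thief is named immediately after each attempt, so each of the other $n$ processors is hit at rate $1$. A process that ends at Poisson time $\tau$ makes $n\,\E\tau$ attempts in expectation.

\subsection*{Exponents}

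Let $\theta_0=\kappa-1$, so that $2e^{-\theta_0}=1/\kappa$.

\begin{lemma}
\label{lem:exponents}
Let $L$ be large, $\omega=\pi/L$, and $0\le\delta\le L^{-3}$. There are reals $\theta=\theta_0+O(L^{-2})$ and $v=1/\kappa+O(L^{-2})$ such that $z=\theta+i\omega$ satisfies
\begin{equation}
\label{eq:root}
vz+2e^{-z}-1=\delta .
\end{equation}
If $\theta_0L=\ln P+O(\ln\ln P)$, then $1/v=\kappa_P+O(\ln\ln P/\ln^3P)$.
\end{lemma}

\begin{proof}
Separating imaginary and real parts turns \eqref{eq:root} into
\[
v=2e^{-\theta}\,\frac{\sin\omega}{\omega},
\qquad
2e^{-\theta}\Bigl(\theta\,\frac{\sin\omega}{\omega}+\cos\omega\Bigr)=1+\delta .
\]
When $\omega=\delta=0$, the second equation holds at $\theta=\theta_0$, and its left side has derivative $-\theta_0/\kappa\ne0$ there. The implicit function theorem gives
\[
\theta=\theta_0-\Bigl(\frac16+\frac1{2\theta_0}\Bigr)\omega^2+O(L^{-3}),
\qquad
v=\frac1\kappa\Bigl(1+\frac{\omega^2}{2\theta_0}\Bigr)+O(L^{-3}).
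\]
For the last claim, substitute $\omega^2=\pi^2\theta_0^2/\ln^2P+O(\ln\ln P/\ln^3P)$. \qed
\end{proof}

\section{Bounded Height and Adversarial Timing}
\label{sec:upper}

In this section, we bound the number of attempts in every height process. We first identify the worst such process and then bound its duration with two potential functions.

\subsection*{Greedy Chain}

An adversary that wants a long game should preserve its high trees, so it is natural to let the processor with the lowest tree be the next thief. On $\CBT(h)$, the heights of the $n$ possible victims then evolve as follows.

\begin{definition}
The state of the greedy chain is a list of $n$ nonnegative integers. Each entry splits at rate $1$. When an entry $j$ splits, it is replaced by two copies of $(j-1)^+$, and a smallest of the $n+1$ entries is deleted. We write $\tau(h)$ for the time needed to reach the zero list from $(h,0,\ldots,0)$.
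\end{definition}

\begin{lemma}
\label{lem:greedy}
A height process that starts from $h$ makes at most $n\,\E\tau(h)$ attempts in expectation. Moreover, $\E\tau(h+h')\ge\E\tau(h)+\E\tau(h')$.
\end{lemma}

\begin{proof}
Say that one list dominates another if it is at least as large, entry by entry, once both are sorted. Suppose that the greedy chain dominates the heights of the $n$ possible victims, and let the same rank be hit in both lists. The resulting lists of $n+1$ entries are again in the dominance relation. The relation survives if we lower entries of the smaller list, delete any one of its entries, and delete a smallest entry of the larger list. By induction, the height process ends no later than the chain.

For the second claim, the map $j\mapsto(j-h')^+$ sends the chain started from $h+h'$ to the chain started from $h$. When the image reaches zero, the largest entry equals $h'$. The list then dominates $(h',0,\ldots,0)$, and the same coupling applies. \qed
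\end{proof}

\subsection*{Upper Bound}

\begin{theorem}
\label{thm:upper}
The expected number of attempts in a height process that starts from $h$ is at most $\kappa nh$. For $P\ge3$, it is also at most $P(\kappa_Ph+O(\err))$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:greedy}, it suffices to consider the greedy chain. Start it from any nonzero list, let $\tau$ be its duration, and let $\Psi_t$ be the sum of $e^{\theta_0j}$ over the positive entries $j$ at time $t$. A split multiplies the contribution of an entry by at most $2e^{-\theta_0}=1/\kappa$. Hence $\E\Psi_t\le\Psi_0e^{-\theta_0t/\kappa}$ and $\Pr[\tau>t]\le\min\{1,\Psi_0e^{-\theta_0-\theta_0t/\kappa}\}$. Integrating gives
\begin{equation}
\label{eq:first}
\E\tau\le\frac{\kappa}{\theta_0}(\ln\Psi_0-\theta_0+1)\le\frac{\kappa}{\theta_0}\ln\Psi_0 .
\end{equation}
In particular, $\E\tau(h)\le\kappa h$. This proves the first bound, and also the second when $P$ is bounded.

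Now let $P$ be large. Apply Lemma \ref{lem:exponents} with $\delta=0$ and $\theta_0L=\ln P+8\ln\ln P$. Put $u(y)=e^{\theta y}\sin(\omega y)$ for $0\le y\le L$ and $u(y)=0$ for $y<0$. By \eqref{eq:root}, the expression
\begin{equation}
\label{eq:drift}
vu'(y)+2u(y-1)-u(y)
\end{equation}
vanishes for $1\le y\le L$. It is $O(1)$ for $y<1$.

Suppose that all entries are at most $H$ at time $0$. Fix an integer $k\le L^4$, and run the chain for a \textit{phase} of length $t_1=(k+L)/v$. Give an entry $j$ at time $t$ the position $y=j-H+vt$. Positions start at or below $0$, rise continuously, and fall by $1$ at a split. The phase \textit{fails} if a positive entry reaches position $L-1$.

Until then, the sum of $u(y)$ over the positive entries is nonnegative. It starts at $0$, deletions do not raise it, and each entry contributes at most \eqref{eq:drift} to its drift. Stopped at failure or at time $t_1$, the sum therefore has expectation $O(nt_1)$. It follows that the phase fails with probability
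\[
O\bigl(nt_1/u(L-1)\bigr)=O\bigl(PL^5e^{-\theta L}\bigr)=O(L^{-3}).
\]
If the phase does not fail, every positive entry ends below $H-k$.

Write $h$ as a sum of $\lceil h/\lfloor L^4\rfloor\rceil$ such integers $k$, and repeat each phase until it does not fail. Since the largest entry never increases, we obtain
\[
\E\tau(h)\le\bigl(1+O(L^{-3})\bigr)\frac{h+L\lceil h/\lfloor L^4\rfloor\rceil}{v}=\kappa_Ph+O(\err),
\]
as required. \qed
\end{proof}

The bound allows the adversary to discard a low tree whenever it likes. We show next that processors of equal speed reach the bound without this freedom.

\section{Parallel Loop and Uniform Timing}
\label{sec:loop}

In this section, we determine the expected running time of a loop. We measure each processor against a perfectly balanced schedule and show that the imbalance is unlikely to vanish suddenly. A convex potential function then bounds the rate at which it decays. The lower-bound argument covers both splitting rules, with or without conflicts.

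\subsection*{Deadlines}

The \textit{deadline} $d_p$ of processor $p$ is the time at which $p$ will make its next attempt if nobody steals from it. Deadlines change only at attempts. The next thief $q$ has the smallest deadline, and an attempt in which it takes $a$ tasks from $p$ performs the update
\begin{equation}
\label{eq:update}
(d_p,d_q)\leftarrow(d_p-a,\ d_q+a+\sigma),\qquad 0\le a\le d_p-d_q .
\end{equation}
A failed attempt has $a=0$, and we let attempts continue to fail after time $M$. Under the halving rule, \eqref{eq:update} nearly averages the smallest coordinate with a random one. Averaging two random coordinates was studied in \cite{ChatterjeeDiSlZh22}.

Let $F=W/P$ and $D_p=d_p-F$. After $i$ attempts we have $\sum_pD_p=(P+i)\sigma$. After $N$ attempts all deadlines lie in $[M,M+\sigma]$, so at that point
\begin{equation}
\label{eq:time}
0\le M-\frac WP-\frac{\sigma N}{P}\le\sigma,
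\qquad
\max_pD_p\le\sigma\Bigl(2+\frac NP\Bigr).
\end{equation}

\begin{definition}
After $i$ attempts, the surplus is $S_i=\sum_pD_p^+$ and the deficit is $R_i=-\min_pD_p$.
\end{definition}

The next attempt takes place at time $F-R_i$, so $R_i$ is nonincreasing. The formula for $\sum_pD_p$ gives $S_i\ge P\sigma$ and $\sum_p|D_p|\le2S_i$. If the next victim is $p$, then
\begin{equation}
\label{eq:surplus}
-\min\{D_p^+,R_i^+\}\le S_{i+1}-S_i\le\sigma .
\end{equation}
The left inequality holds because the two new positive parts sum to at least $(D_p+D_q)^+$. The right one follows from the convexity of $x^+$ and the range of $a$ in \eqref{eq:update}.

If all deadlines became equal, the processors would finish together and no more steals would occur. The next lemma shows that the execution stays far from such a state.

\begin{lemma}
\label{lem:surplus}
Let $\rho=10^{-6}$, and let $P$ be large. With probability $1-e^{-\Omega(P)}$, we have $S_i\ge\rho PR_i$ for all $i\le P^3$.
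\end{lemma}

\begin{proof}
Divide the attempts into windows of $w=\lfloor P/50\rfloor$. Consider a window that starts with surplus $S$ and deficit $R$ satisfying $S\ge2\rho PR$, as the first window does. We show that with probability $1-e^{-\Omega(P)}$, we have $S_i\ge\rho PR_i$ throughout the window and $S_i\ge2\rho PR_i$ at its end. A union bound then completes the proof. Both inequalities follow from $S_i\ge P\sigma$ if $R\le\sigma/(2\rho)$, so assume that $R>\sigma/(2\rho)$.

By \eqref{eq:surplus}, the surplus stays below $2S$ in the window. The amount lost in one attempt is at most $R\le S/(2\rho P)$, and its conditional mean is at most $2S/n$. These means sum to less than $S/20$. By Azuma's inequality, $S_i\ge0.9S$ throughout the window with probability $1-e^{-\Omega(P)}$. This gives the first inequality, and it gives the second if $S\ge4\rho PR$. It remains to show that if $S<4\rho PR$, then the deficit falls to $0.9R$ within the window with the same probability.

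Let $t_1=F-R$ and $t_2=F-0.9R$. Call a processor \textit{plain} if $|D_p|\le R/100$ at the start of the window and it has not been a victim since. As $\sum_p|D_p|<8\rho PR$, all but $P/1000$ processors are initially plain. During $[t_1,t_2]$, the load of a plain processor lies in $[0.88R,1.01R]$. In particular, a plain processor is not a thief, and a thief that steals from one receives a deadline after $t_2$.

We also need the new deadline of a plain victim $p$. Under the halving rule it lies after $t_2$, and we put $c_p=t_2$. Under the tree rule, the work left to $p$ runs out at the next time when its load would have equaled a power of $2$. The undisturbed load equals a power of $2$ at most once during $[t_1,t_2]$. Let $c_p$ be that time, or $t_2$ if there is none. Under either rule, the new deadline of $p$ is at least $c_p$, and it is at least $t_2$ if the steal occurs at time $c_p$ or later.

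Let $c$ be a median of the $c_p$ over the initially plain processors, and set
\[
X=|\{p:d_p<c\}|+|\{p:d_p<t_2\}| .
\]
We must show that $X$ reaches $0$. Initially $X\le P/500$, and no attempt raises $X$ by more than $2$. At most $P/1000$ attempts of the window occur at time $t_1$, after which $X\le P/250$. Consider a later attempt on a plain victim $p$ while $X>0$. Such an attempt has no conflict, and there are two cases.
\begin{itemize}
\item Before time $c$, the thief lowers $X$ by $2$. The victim raises $X$ by at most $2$, and by at most $1$ if $c_p\ge c$.
\item From time $c$ on, the thief lowers $X$ by $1$. The victim raises $X$ by at most $1$, and not at all if $c_p\le c$.
\end{itemize}
At most $0.021P$ processors are not plain at any point in the window. Hence each attempt after time $t_1$ lowers $X$ with probability at least $0.47$ and raises it with probability at most $0.022$, so the drift of $X$ is at most $-0.4$ while $X>0$. At least $0.018P$ attempts remain, and $0.4\cdot0.018>1/250$. By Azuma's inequality, $X$ reaches $0$ within the window with probability $1-e^{-\Omega(P)}$. \qed
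\end{proof}

\subsection*{Potential}

We will measure each $D_p$ in a unit that shrinks exponentially in Poisson time. The potential should gain more from the shrinking unit than it loses from steals. We make it convex, so that an even split is the worst case, and eventually linear, so that a single split cannot lose too much.

\begin{lemma}
\label{lem:potential}
Let $L$ be large and $\delta=L^{-3}$. Take $\theta$ and $v$ from Lemma \ref{lem:exponents}, and put $b=v\ln2$ and $A=e^{\theta L}$. There is a nondecreasing, convex, continuously differentiable function $U$ with $U(x)=L^{-5}(x^+)^5$ for $x\le1$, such that the loss $J(x)=U(x)-2U(x/2-\delta/4)$ satisfies
\[
0\le J(x)\le\min\{U(x),4A\}
\quad\text{and}\quad
bxU'(x)\ge J(x)+\frac\delta4U(x)
\]
for all real $x$.
\end{lemma}

\begin{proof}
Define $\mathcal Mg(x)=b\,(xg(x))'+g(x/2)-(1+\delta)g(x)$. By \eqref{eq:root}, the function
\[
g_0(x)=x^{-1}e^{\theta\lg x}\sin(\omega\lg x)
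\]
satisfies $\mathcal Mg_0=0$. On $[1,2^L]$ it increases from $0$ to a maximum at some $x_*\ge2^{L/2}$, and $x_*g_0(x_*)\le A$. Let $g$ equal $0$ for $x\le1$, equal $g_0$ on $[1,x_*]$, and be constant after $x_*$.

We have $\mathcal Mg=0$ for $x<1$ and for $2\le x\le x_*$. For $1<x<2$, we have $\mathcal Mg(x)=-g_0(x/2)\ge0$. For $x>x_*$, we have $\mathcal Mg(x)=g(x/2)-g(x_*/2)\ge0$, since $g_0'(x_*)=0$. Integrating $\mathcal Mg\ge0$, we find that the convex function $U_1(x)=\int_0^xg$ satisfies
\[
bxU_1'(x)+2U_1(x/2)-U_1(x)\ge\delta U_1(x).
\]
Also $g(x/2)\le U_1(x)$, because $g(x/2)=0$ for $x\le2$ and $U_1(x)\ge(x/2)g(x/2)$ for $x\ge2$. Replacing $x/2$ by $x/2-\delta/4$ lowers the left side by at most $(\delta/2)g(x/2)$, so
\begin{equation}
\label{eq:Uone}
bxU_1'(x)+2U_1(x/2-\delta/4)-U_1(x)\ge\frac\delta2U_1(x).
\end{equation}

Let $U_0(x)=L^{-5}(x^+)^5$ for $x\le2$, continued along its tangent for $x>2$, and put $U=U_0+U_1$. For $x\le2$, we have $bxU_0'-U_0=(5b-1)U_0\ge U_0/4$, as $b>1/4$. For $x>2$, convexity gives $U_1(x)\ge xU_1(2)/2=\Omega(x/L)$, while $U_0(x)\le80xL^{-5}$. There $U_0=O(L^{-4})U_1$, and we use $bxU_0'-U_0\ge-U_0$. In both ranges, adding \eqref{eq:Uone} proves the second claim.

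The bounds $0\le J\le U$ follow from monotonicity, convexity, and $U(0)=0$. Finally, let $\alpha$ be the slope of $U$ beyond $x_*$, so that $\alpha x_*\le4A/3$. Since $\alpha(x-x_*)\le U(x)\le\alpha x^+$, we get $J(x)\le\alpha(2x_*+\delta/2)\le4A$. \qed
\end{proof}

\subsection*{Running Time}

\begin{theorem}
\label{thm:loop}
Let $P\ge3$, $1\le\sigma\le P$, $2\le W\le2^P$, and $h=\lceil\lg W\rceil$. Under either splitting rule, a loop without conflicts satisfies
\[
\E N=P\bigl(\kappa_Ph+O(\err)\bigr)
\quad\text{and}\quad
\E M=\frac WP+\sigma\bigl(\kappa_Ph+O(\err)\bigr).
\]
With conflicts, both expressions remain lower bounds.
\end{theorem}

\begin{proof}
By \eqref{eq:time}, it suffices to estimate $\E N$. Once all heights are $0$, the loop ends within one time unit, after at most $P$ more attempts. The upper bound therefore follows from Theorem \ref{thm:upper}.

For the lower bound, we may assume that $P$ is large and $W>\sigma P^5$, since otherwise $h=O(\err)$. Apply Lemma \ref{lem:potential} with $\theta_0L=\ln P-25\ln\ln P$, so that $A=\Theta(PL^{-25})$. At Poisson time $t$, define
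\[
\lambda=\frac WP\,2^{-vt},\qquad
x_p=\frac{D_p}{\lambda},\qquad
\Psi=\sum_pU(x_p),\qquad
Y=e^{-\epsilon\Psi},
\]
where $\epsilon=\delta/(16A)$. Between attempts, $\Psi$ grows at rate $\sum_pbx_pU'(x_p)\ge0$. We bound the drift of $Y$ in any state with $S_i\ge\rho PR_i$.

\underline{Case 1}: $R_i\le\delta\lambda/2$.

The thief $q$ has $-\delta/2\le x_q\le x_p$ for all $p$. By \eqref{eq:update} and convexity, an attempt on $p$ lowers $\Psi$ by at most
\[
U(x_p)+U(x_q)-2U\Bigl(\frac{x_p+x_q}2\Bigr).
\]
This expression is nonincreasing in $x_q$ for $x_q\le x_p$, so it is at most its value $J(x_p)$ at $x_q=-\delta/2$. Since $\epsilon J\le\delta/4$ and $J\le U$, we have $e^{\epsilon J}-1\le\epsilon J+(\epsilon J)^2\le\epsilon(J+\delta U/4)$. By Lemma \ref{lem:potential}, the drift of $Y$ is at most
\[
\epsilon Y\sum_p\Bigl(J(x_p)+\frac\delta4U(x_p)-bx_pU'(x_p)\Bigr)\le0 .
\]

\underline{Case 2}: $R_i>\delta\lambda/2$.

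By \eqref{eq:surplus}, the surplus is at least $(\rho P-1)R_i\ge\rho P\delta\lambda/4$, both in the present state and after any attempt. In all these states, Jensen's inequality gives
\[
\epsilon\Psi\ge\epsilon P\,U(\rho\delta/4)=\Omega(PL^{-23}/A)=\Omega(L^2).
\]
Hence $Y=e^{-\Omega(L^2)}$, and the drift of $Y$ is at most $ne^{-\Omega(L^2)}$.

Let $t_0=\lg(W/(\sigma P^5))/v$. Then $t_0\le3P$, and $\lambda\ge\sigma P^4$ up to time $t_0$. Stop the process at time $t_0$, at the $N$th attempt, or when $S_i<\rho PR_i$, whichever comes first. This is a stopping time, because the state after an attempt determines whether it is the $N$th. The initial state falls under Case 2, so the stopped value of $Y$ has expectation at most $(1+nt_0)e^{-\Omega(L^2)}=e^{-\Omega(L^2)}$.

Let $\Pi$ be the number of Poisson points up to time $t_0$. Suppose that $N\le\Pi\le P^3$ and that the event of Lemma \ref{lem:surplus} holds. Then we stop at the $N$th attempt, where \eqref{eq:time} gives $x_p\le1/P$ for all $p$. Thus $\Psi\le1$ and $Y\ge1/2$. Markov's inequality, Lemma \ref{lem:surplus}, and the Poisson tail bound now give $\Pr[N\le\Pi]=e^{-\Omega(L^2)}$. By the Cauchy--Schwarz inequality,
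\[
\E N\ge\E\Pi-\sqrt{\E[\Pi^2]\,\Pr[N\le\Pi]}\ge nt_0-1 .
\]
By Lemma \ref{lem:exponents}, $nt_0=P(\kappa_Ph+O(\err))$. \qed
\end{proof}

\subsection*{Complete Binary Trees}

The greedy chain outlasts the loop, so Theorem \ref{thm:loop} also bounds the game from below. We only have to check that few attempts in the greedy chain fail.

\begin{theorem}
\label{thm:cbt}
For all $P\ge3$ and $h\ge1$, we have $\Phi^*(\CBT(h),n)=P(\kappa_Ph+O(\err))$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For $h\le P$, apply Lemma \ref{lem:greedy} and Theorem \ref{thm:loop} to the loop with $W=2^h$ and $\sigma=1$. They give $\E\tau(h)\ge(\E N-P)/n\ge\kappa_Ph-O(\err)$. The second part of Lemma \ref{lem:greedy} extends this to all $h$, since an error of $O(\ln P)$ for every $P$ levels is absorbed by $\err$.

An attempt in the greedy chain can fail only while some entry is $0$. We show that the expected time spent in such states before $\tau(h)$ is $O(\err)$. Let $s=3\ln P$ and $k=\lceil50\ln P\rceil$. By \eqref{eq:first}, the chain ends within expected time $O(\ln P)$ once its largest entry is at most $2k$.

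Suppose instead that the largest entry exceeds $2k$ at time $t$. Follow the descendants of all $n$ entries until time $t+s$, letting deleted entries continue to split. The number of descendants of the largest entry is geometric with mean $P^3$, so it exceeds $n$ with probability at least $1-P^{-2}$. The probability that some line of descent splits $k$ times is at most $n(2s)^k/k!\le P^{-2}$.

Outside these two exceptional events, some descendant of the largest entry is deleted. At that moment all entries exceed $k$, and so all entries are positive at time $t+s$. Integrating over $t$, we find that the expected time with a zero entry is at most $s+2P^{-2}\E\tau(h)+O(\ln P)=O(\err)$. \qed
\end{proof}

We have determined the worst case over all binary trees of a given height. An individual tree may generate far fewer steals, and we turn to this next.

\section{Arbitrary Tree and Adversarial Timing}
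\label{sec:every}

In this section, we determine $\Phi^*(T,n)$ up to a constant factor for every tree $T$. The result concerns the game itself, in which a tree changes only by being split or discarded.

\subsection*{Recurrence}

Imagine that no tree is ever discarded and that every nontrivial tree splits at rate $1$. Let $Z_t$ be the number of nontrivial trees at time $t$ in this \textit{free process}. The adversary can keep at most $\min\{n,Z_t\}$ of them, and it must choose without knowing when they will split. We show that this ignorance costs only a constant factor. The generating function of $Z_t$ obeys a Fisher--KPP equation, as in McKean's treatment of branching Brownian motion \cite{McKean75}, which leads to the following definition.

\begin{definition}
If $T$ has one node, let $f_T=0$. If $T$ has subtrees $T_l$ and $T_r$, let $f_T$ be the solution of
\[
f_T'=f_{T_l}+f_{T_r}-f_{T_l}f_{T_r}-f_T,\qquad f_T(0)=1/n .
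\]
Put $I(T,n)=n\int_0^\infty f_T(t)\,dt$.
\end{definition}

\begin{theorem}
\label{thm:every}
For every binary tree $T$ and every $n\ge1$,
\[
\tfrac18\,I(T,n)\le\Phi^*(T,n)\le2\,I(T,n).
\]
The lower bound is achieved by always naming a thief of smallest height.
\end{theorem}

\begin{proof}
Conditioning on the first split shows that $f_T(t)=1-\E[(1-1/n)^{Z_t}]$. For an integer $m\ge0$, the quantity $n(1-(1-1/n)^m)$ lies between $(1-1/e)\min\{n,m\}$ and $\min\{n,m\}$. It therefore suffices to prove $V/8\le\Phi^*(T,n)\le V$, where
\[
V=\E\int_0^\infty\min\{n,Z_t\}\,dt .
\]

Run the game in Poisson time, and let discarded trees continue to split as \textit{ghosts}. The kept trees and the ghosts together form the free process. Let $K_t$ be the number of kept nontrivial trees and $Q$ the total number of steals. Then $\E Q=\E\int_0^\infty K_t\,dt$ and $K_t\le\min\{n,Z_t\}$, which proves the upper bound.

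Now let the thief always have smallest height. A nontrivial tree is then discarded only immediately after a steal, so at most $Q$ such trees are discarded. Suppose that the $i$th has height $j_i$ and is discarded at time $s_i$. Put
\[
B=\bigcup_i[s_i,s_i+j_i),\qquad B'=\bigcup_i[s_i,s_i+3j_i).
\]
Tripling each component of $B$ to the right covers $B'$, so their lengths satisfy $|B'|\le3|B|$.

To bound $|B|$, let $G(t)$ be the maximum of $(s_i+j_i-t)^+$ over all $s_i\le t$, or $0$ if there is no such $i$. Let $\Delta(t)$ be the sum of $(G(t)-j)^+$ over the heights $j$ of the $n$ possible victims. When a tree of height $j$ splits, one subtree has height $j-1$, and the adversary keeps the $n$ largest heights. Hence a steal raises $\Delta$ by at most $1$ if $G$ does not jump. If $G$ jumps to $j_i$, all $n$ remaining heights are at least $j_i$, and $\Delta$ becomes $0$. At times in $B$, the sum $\Delta$ falls at rate at least $n-K_t$. Since $\Delta$ starts at $0$ and is never negative, $\int_B(n-K_t)\,dt\le Q$. Consequently $n\,\E|B|\le2\,\E Q$.

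It remains to count the ghosts outside $B'$. At time $t$ after a tree of height $j$ is discarded, the expected number of its nontrivial ghosts is at most
\begin{equation}
\label{eq:ghost}
\sum_{d<j}2^de^{-t}\frac{t^d}{d!}\le4^{j-1}e^{-t/2}.
\end{equation}
The integral of this bound over $t\ge3j$ is at most $1/2$. Adding the contributions of $B'$, of the kept trees, and of the ghosts outside $B'$, we obtain
\[
V\le n\,\E|B'|+\E Q+\tfrac12\E Q\le8\,\E Q,
\]
which proves the lower bound. \qed
\end{proof}

\subsection*{Example}

Let the right subtree of $T$ be $\CBT(\lceil3\lg P\rceil)$, and let the internal nodes of the left subtree form a path of $P^2$ nodes. The height $h$ of $T$ satisfies $Ph\ge P^3$. For large $P$, an adversary that also chooses the victims obtains $\Omega(P^3)$ steals from the right subtree alone \cite[Corollary 2]{LeisersonScSu16}. With random victims, the path contributes at most $P^2$ to $V$, and by \eqref{eq:ghost} the right subtree contributes $O(P\ln P)$. Thus $\Phi^*(T,n)=O(P^2)$.

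\section{Conclusion and Future Work}
\label{sec:conclusion}

We have found the first two terms of the worst-case expected number of steals from random victims, shown that the attempts in an ordinary loop match both terms, and estimated the worst case on each tree within a constant factor. Two questions remain open.
\begin{itemize}
\item With conflicts, we proved only the lower bound of Theorem \ref{thm:loop}. Does the upper bound also hold for the halving rule? A natural approach is to show that only a small fraction of the processors are idle at once for most of the execution.
\item Theorem \ref{thm:every} does not allow owners to execute parts of their trees, and it does not cover joins. Either feature lets the adversary shift one branch of the computation in time relative to another. Is there still a recurrence that gives the expected number of steals within a constant factor?
\end{itemize}

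\end{document}
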